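\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,charter}
\usepackage[colorlinks=true]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\newcommand{\XX}{\mathcal X}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\WC}{\mathfrak W}
\newcommand{\SOL}{\mathscr S}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\intdom}{\operatorname{int}\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
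\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily A Short Convergence Proof for\\
Bregman Forward-Backward Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
We give a short proof of the theorem of B\`ui and Combettes on the
weak convergence of forward-backward splitting with variable Bregman
distances in reflexive Banach spaces. Multiplying the kernel and the
step size by a common factor does not change the iterates, and the
factors can be chosen so that the distances decrease. The theorem, in
its full generality, then follows from the three-point identity and
the convergence of monotone real sequences. The same argument shows
that one of its four hypotheses, the interiority of the weak cluster
points, is implied by the others.

\section{Introduction}

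In what follows, $\XX$ denotes a reflexive real Banach space and
$\XX^*$ its dual. Our subject is the inclusion problem below, which
was formulated by B\`ui and Combettes \cite{Bui21}; the terminology is
recalled in Section~\ref{sec:21}.

\begin{problem}
\label{prob:1}
The data are two maximally monotone operators
$A,B\colon\XX\to 2^{\XX^*}$ and an essentially smooth function
$f\in\Gamma_0(\XX)$. Write $U=\intdom f$, $C=U\cap\dom A$, and
$\SOL=U\cap\zer(A+B)$. It is assumed that $\SOL\neq\varnothing$, that
$\intdom B$ contains $C$, that $B$ is single-valued on $\intdom B$,
and that, for some $\delta_1\in\left[0,1\right[$, $\delta_2\in[0,1]$,
and $\kappa\in\left[0,+\infty\right[$,
\begin{equation}
\label{e:cond}
\pair{y-x}{By-Bz}\leq\kappa D_f(x,y)+\delta_1\pair{y-z}{y^*-z^*}
+\delta_2\pair{y-z}{By-Bz}
\end{equation}
whenever $x,y\in C$, $z\in\SOL$, $y^*\in Ay$, and $z^*\in Az$.
A point of $\SOL$ is sought.
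\end{problem}

The main result of \cite{Bui21}, namely \cite[Theorem~2.8]{Bui21},
gives conditions under which the iteration
\begin{equation}
\label{e:iter}
(\forall n\in\NN)\quad x_{n+1}=(\nabla f_n+\gamma_nA)^{-1}
\big(\nabla f_n(x_n)-\gamma_nBx_n\big)
\end{equation}
converges weakly to a solution. Several earlier methods have this
form:
\begin{itemize}
\item
For $B=0$ and $f_n=f$, the Bregman proximal point method of
\cite{Baus03}.
\item
For quadratic kernels $f_n$ on a Hilbert space, the variable metric
method of \cite{Comb14}.
\item
For subdifferentials $A$ and $B$, the minimization method of
\cite{Nguy17}.
\item
For a fixed strongly convex kernel on a Hilbert space and a fixed
step size, the method of \cite{Rena97}.
\end{itemize}
The only proof of the full theorem that we know of is the original
one. It builds an auxiliary energy, shows that this energy satisfies a
perturbed descent inequality, and applies a lemma of Robbins--Siegmund
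type \cite{Robb71}. That lemma is used again in the comparison of two
weak cluster points, which follows the pattern of Opial \cite{Opia67}.
Closely related comparisons for variable distances appear in
\cite[Theorem~3.3]{Comb13} and \cite[Proposition~2.7]{Nguy16}.

Our purpose is to prove the same theorem with less. The starting point
is that \eqref{e:iter} is invariant under the substitution
$(f_n,\gamma_n)\mapsto(\lambda_nf_n,\lambda_n\gamma_n)$, where
$\lambda_n>0$. A suitable choice of $(\lambda_n)_{n\in\NN}$ makes the
Bregman distances decrease, and thus removes the perturbation before
any estimate is made. It remains to insert an intermediate point
between a solution and $x_n$ by means of the three-point identity.
Inserting $x_{n+1}$ gives a telescoping inequality, and inserting a
weak cluster point gives the uniqueness of that point. These are the
two classical stages of a Fej\'er-type argument, and they are also
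those of \cite{Bui21}. Remark~\ref{r:1} specifies what is saved and
what is borrowed.

Section~\ref{sec:2} contains the complete proof. Section~\ref{sec:3},
on which that proof does not depend, shows that one hypothesis of the
theorem can be deleted.

\section{Main results}
\label{sec:2}

\subsection{Notation and definitions}
\label{sec:21}

We write $\pair{\cdot}{\cdot}$ for the duality pairing, $\weakly$ for
weak convergence, and $\WC(x_n)_{n\in\NN}$ for the set of weak limits
of subsequences of $(x_n)_{n\in\NN}$. An operator
$M\colon\XX\to 2^{\XX^*}$ has domain $\dom M$, range $\ran M$, and set
of zeros $\zer M$. It is monotone when $\pair{x-y}{x^*-y^*}\geq 0$ for
all $x^*\in Mx$ and $y^*\in My$, strictly monotone when this
inequality is strict for $x\neq y$, and maximally monotone when it is
monotone and has no proper monotone extension.

The proper lower semicontinuous convex functions on $\XX$ form the
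class $\Gamma_0(\XX)$. If $h\in\Gamma_0(\XX)$ is G\^ateaux
differentiable on $\intdom h\neq\varnothing$, then $\nabla h$ is an
operator with domain $\intdom h$, and the Bregman distance with kernel
$h$ is
\begin{equation}
\label{e:D}
D_h(x,y)=h(x)-h(y)-\pair{x-y}{\nabla h(y)}\geq 0\qquad
(x\in\XX,\;y\in\intdom h),
\end{equation}
with $D_h(x,y)=+\infty$ for the other values of $y$. This applies in
particular when $h$ is essentially smooth, that is, when its
subdifferential is single-valued and locally bounded on its domain
\cite{Baus01}. Expanding \eqref{e:D} gives the three-point identity of
\cite{Chen93}: for $x$, $y$, and $z$ in $\intdom h$,
\begin{equation}
\label{e:3}
D_h(z,x)=D_h(z,y)+D_h(y,x)+\pair{y-z}{\nabla h(x)-\nabla h(y)}.
\end{equation}

\subsection{The algorithm and its rescaling}

The operating conditions are those of \cite[Algorithm~2.4]{Bui21}.

\begin{algorithm}
\label{a:1}
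In Problem~\ref{prob:1}, fix $\alpha>0$. For each $n\in\NN$, choose a
step size $\gamma_n>0$ and a kernel $f_n\in\Gamma_0(\XX)$ which is
G\^ateaux differentiable on $U$ and satisfies $\dom f_n=\dom f$ and
$D_{f_n}\geq\alpha D_f$. These choices are subject to three
requirements:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{a:1a}
$\inf_{n}\gamma_n>0$, $\sup_{n}\kappa\gamma_n\leq\alpha$, and
$q=\sup_{n}\delta_1\gamma_{n+1}/\gamma_n<1$.
\item
\label{a:1b}
$D_{f_{n+1}}\leq(1+\eta_n)D_{f_n}$ for all $n$, where $\eta_n\geq 0$
and $\sum_{n}\eta_n<+\infty$.
\item
\label{a:1c}
Each $\nabla f_n$ is strictly monotone on $C$, and
$\nabla f_n-\gamma_nB$ maps $C$ into $\ran(\nabla f_n+\gamma_nA)$.
\end{enumerate}
An orbit is obtained by iterating \eqref{e:iter} from a point
$x_0\in C$.
\end{algorithm}

The operator $\nabla f_n+\gamma_nA$ has domain $C$ and is strictly
monotone, so each point of its range has exactly one preimage, which
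lies in $C$. By \ref{a:1c} and induction, every orbit is therefore
well defined and stays in $C$. Now rescale the data by setting
\begin{equation}
\label{e:scale}
\lambda_n=\prod_{k\geq n}(1+\eta_k),\qquad h_n=\lambda_nf_n,\qquad
\mu_n=\lambda_n\gamma_n,\qquad D_n=D_{h_n}=\lambda_nD_{f_n}.
\end{equation}
Since $\lambda_n=(1+\eta_n)\lambda_{n+1}$, requirements \ref{a:1a}
and \ref{a:1b} give
\begin{equation}
\label{e:mono}
\lambda_n\downarrow 1,\qquad D_{n+1}\leq D_n,\qquad\text{and}\qquad
\delta_1\mu_{n+1}\leq q\mu_n.
\end{equation}

\subsection{Weak convergence for monotone inclusions}

We first use \eqref{e:3} with $x_{n+1}$ as the intermediate point.

\begin{proposition}
\label{p:1}
Given an orbit $(x_n)_{n\in\NN}$ of Algorithm~\ref{a:1} and
$z\in\SOL$, define, for every $n\in\NN$,
$x_{n+1}^*=\gamma_n^{-1}(\nabla f_n(x_n)-\nabla f_n(x_{n+1}))-Bx_n$
and
\begin{equation}
\label{e:abc}
\begin{cases}
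a_n=\pair{x_{n+1}-z}{x_{n+1}^*+Bz}\\
b_n=(1-\delta_2)\pair{x_n-z}{Bx_n-Bz}\\
c_n=(1-\kappa\gamma_n/\alpha)D_{f_n}(x_{n+1},x_n).
\end{cases}
\end{equation}
Then
\begin{equation}
\label{e:P}
\big(D_{f_n}(z,x_n)\big)_{n\in\NN}\;\text{converges and}\;
(a_n)_{n\in\NN},\;(b_n)_{n\in\NN},\;(c_n)_{n\in\NN}\;
\text{are summable}.
\end{equation}
\end{proposition}
\begin{proof}
We have $x_{n+1}^*\in Ax_{n+1}$ and $-Bz\in Az$. As $A$ and $B$ are
monotone and $\kappa\gamma_n\leq\alpha$, the numbers in \eqref{e:abc}
are nonnegative. Set $d_n=D_n(z,x_n)$ and let $n\geq 1$. For
$(x,y,y^*,z^*)=(x_{n+1},x_n,x_n^*,-Bz)$, condition \eqref{e:cond}
reads
\begin{equation}
\label{e:B}
\pair{x_{n+1}-z}{Bx_n-Bz}\geq
b_n-\delta_1a_{n-1}-\kappa D_f(x_{n+1},x_n).
\end{equation}
Since $\nabla h_n(x_n)-\nabla h_n(x_{n+1})=\mu_n(x_{n+1}^*+Bx_n)$ and
$D_f\leq D_{f_n}/\alpha$, it follows from \eqref{e:mono},
\eqref{e:3}, and \eqref{e:B} that
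\begin{align}
d_n-d_{n+1}
&\geq D_n(z,x_n)-D_n(z,x_{n+1})\nonumber\\
&=D_n(x_{n+1},x_n)+\mu_na_n+\mu_n\pair{x_{n+1}-z}{Bx_n-Bz}\nonumber\\
&\geq\mu_na_n-q\mu_{n-1}a_{n-1}+\mu_nb_n+\lambda_nc_n.
\label{e:step}
\end{align}
Adding these inequalities for $1\leq n\leq N$ yields
\begin{equation}
\label{e:sum}
\sum_{n=1}^N\big((1-q)\mu_na_n+\mu_nb_n+\lambda_nc_n\big)
\leq d_1+q\mu_0a_0.
\end{equation}
Because $q<1$, $\inf_n\mu_n>0$, and $\lambda_n\geq 1$, the three
sequences are summable, and so is $(\mu_na_n)_{n\in\NN}$. By
\eqref{e:step}, the nonnegative numbers
$d_n+q\sum_{k\geq n-1}\mu_ka_k$ decrease with $n$. Hence $d_n$
converges, and so does $D_{f_n}(z,x_n)=d_n/\lambda_n$.
\end{proof}

\begin{definition}[{\cite[Definition~2.7]{Bui21}}]
Algorithm~\ref{a:1} is called focusing when, for each $z\in\SOL$,
property \eqref{e:P} implies that
$\WC(x_n)_{n\in\NN}\subset\zer(A+B)$.
\end{definition}

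We now use \eqref{e:3} with a weak cluster point as the intermediate
point.

\begin{theorem}[{B\`ui and Combettes \cite[Theorem~2.8]{Bui21}}]
\label{t:1}
An orbit $(x_n)_{n\in\NN}$ of Algorithm~\ref{a:1} converges weakly to
a point of $\SOL$ under the following four hypotheses:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{t:a}
The orbit is bounded.
\item
\label{t:b}
$\WC(x_n)_{n\in\NN}\subset U$.
\item
\label{t:c}
The algorithm is focusing.
\item
\label{t:d}
At least one of two conditions holds:
\begin{enumerate}[label={\rm\arabic*/},ref={\rm\arabic*/}]
\item
\label{t:d1}
$\SOL$ has only one element.
\item
\label{t:d2}
Some $g\in\Gamma_0(\XX)$ is G\^ateaux differentiable on
$\intdom g\supset C$, has a gradient which is strictly monotone on
$C$, and satisfies, for every sequence $(y_n)_{n\in\NN}$ in $C$ and
every subsequence $(y_{k_n})_{n\in\NN}$,
\begin{equation}
\label{e:g}
y_{k_n}\weakly y\in C\quad\Rightarrow\quad
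\nabla f_{k_n}(y_{k_n})\weakly\nabla g(y).
\end{equation}
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{p:1}, \ref{t:c}, and \ref{t:b} give
$\WC(x_n)_{n\in\NN}\subset\SOL\subset C$. By \ref{t:a} and
reflexivity, every subsequence of the orbit has a weakly convergent
subsequence. It is thus enough to show that any two points $y$ and $z$
of $\WC(x_n)_{n\in\NN}$ coincide, which is immediate in case
\ref{t:d1}. In case \ref{t:d2}, let $x_{k_n}\weakly y$ and write
\begin{equation}
\label{e:y}
D_n(z,x_n)-D_n(y,x_n)=D_n(z,y)
+\pair{y-z}{\nabla h_n(x_n)-\nabla h_n(y)}.
\end{equation}
Since $\lambda_n\to 1$, \eqref{e:g} gives
$\nabla h_{k_n}(x_{k_n})\weakly\nabla g(y)$ and, when applied to
constant sequences, $\nabla h_n(u)\weakly\nabla g(u)$ for every
$u\in C$. The pairing in \eqref{e:y} therefore tends to $0$ along
$(k_n)_{n\in\NN}$. The three distances converge by
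Proposition~\ref{p:1} and \eqref{e:mono}, whence
\begin{equation}
\label{e:pyth}
\lim D_n(z,x_n)-\lim D_n(y,x_n)=\lim D_n(z,y).
\end{equation}
Exchange $y$ and $z$ and add the two equalities to obtain
\begin{align*}
0&=\lim\big(D_n(z,y)+D_n(y,z)\big)\\
&=\lim\pair{y-z}{\nabla h_n(y)-\nabla h_n(z)}
=\pair{y-z}{\nabla g(y)-\nabla g(z)}.
\end{align*}
As $\nabla g$ is strictly monotone on $C$, we conclude that $y=z$.
\end{proof}

\begin{remark}
\label{r:1}
The proof compares with earlier work as follows.
\begin{enumerate}[label={\rm(\roman*)}]
\item
The conclusions of Proposition~\ref{p:1}, and the idea of combining
\eqref{e:3} with \eqref{e:cond} at consecutive iterates, are due to
\cite[Proposition~2.5]{Bui21}. The argument there introduces an energy
$\Delta_n$ and a remainder $\theta_n$, relates them through the three
chains of estimates \cite[(2.23)--(2.25)]{Bui21}, and then recovers
\eqref{e:P} from them. Here \eqref{e:step} is written directly in the
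quantities of \eqref{e:abc}, and the term carrying $\delta_1$ is
absorbed on summation.
\item
In \cite{Bui21}, the Robbins--Siegmund lemma is invoked once for
$\Delta_n$ and once for $D_{f_n}(z,y)$. The rescaling
\eqref{e:scale} replaces both invocations. Apart from elementary facts
on real sequences, the only theorem used above is the weak sequential
compactness of closed balls in $\XX$.
\item
Normalizing by products of the factors $1+\eta_k$ is a classical
device. It underlies the lemma of \cite{Robb71}, and it is applied to
variable metrics in the proof of \cite[Lemma~2.3]{Comb13}. The
observation made here is that, when applied to the kernels and the
step sizes together, it preserves the orbit, the bound $q$, and
property \eqref{e:g}, so that one normalization serves the whole
proof.
\item
Equality \eqref{e:pyth} is a Bregman version of the Hilbert space
identity behind Opial's argument \cite{Opia67}; see
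\cite[Fact~3.3(iii)]{Arak25}.
\end{enumerate}
\end{remark}

\section{On the hypotheses of the theorem}
\label{sec:3}

In \cite[Proposition~2.6]{Bui21}, hypothesis \ref{t:b} of
Theorem~\ref{t:1} is verified under four alternative assumptions on
$f$, $A$, or $\XX$. The argument used for \eqref{e:pyth} shows that
none of them is needed in order to apply the theorem. We rely on the
following standard facts.

\begin{lemma}
\label{l:1}
Let $M_1,M_2\colon\XX\to 2^{\XX^*}$ be maximally monotone and let
$h\in\Gamma_0(\XX)$ be G\^ateaux differentiable on
$\intdom h\neq\varnothing$.
\begin{enumerate}[label={\rm(\roman*)}]
\item
\label{l:i}
{\rm\cite[Theorem~1]{Rock70}}
If $\dom M_1\cap\intdom M_2\neq\varnothing$, then $M_1+M_2$ is
maximally monotone; in particular, $\zer(M_1+M_2)$ is convex.
\item
\label{l:ii}
{\rm\cite[Theorem~3.11.12]{Zali02}}
The closure $\overline{\dom M_1}$ is convex.
\item
\label{l:iii}
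{\rm\cite[Propositions~2.8 and 3.3]{Phel93}}
On $\intdom h$, $h$ is continuous and $\nabla h$ is norm-to-weak
continuous; in particular, $D_h(z,\cdot)$ is continuous there for
every $z\in\dom h$.
\item
\label{l:iv}
{\rm\cite[Theorem~5.6]{Baus01}}
If $h$ is essentially smooth, then $\|\nabla h(u_n)\|\to+\infty$ for
every sequence $(u_n)_{n\in\NN}$ in $\intdom h$ that converges in norm
to a boundary point of $\dom h$.
\end{enumerate}
\end{lemma}

\begin{proposition}
\label{p:2}
In Theorem~\ref{t:1}, hypotheses \ref{t:c} and \ref{t:d} imply
\ref{t:b}. The theorem therefore remains true without \ref{t:b}.
\end{proposition}
\begin{proof}
Let $x_{k_n}\weakly x$, fix $z\in\SOL$, and set $z_t=z+t(x-z)$ for
$t\in\left]0,1\right[$. By Proposition~\ref{p:1} and \ref{t:c}, $x$
lies in $\zer(A+B)$, which is convex by Lemma~\ref{l:1}\ref{l:i}. It
also lies in the weakly closed convex set $\overline{U}$, so that
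$z_t\in U$. Thus $z_t\in\SOL$. In case \ref{t:d1}, this forces
$x=z\in U$.

In case \ref{t:d2}, use Proposition~\ref{p:1} to pick a real number
$\beta>\sup_nD_n(z,x_n)$. Fix $t$ and set $v_n=z+t(x_n-z)$. Then
$v_n\in U\cap\overline{\dom A}$ by Lemma~\ref{l:1}\ref{l:ii}. Since
$v_n-z$ is a positive multiple of $x_n-v_n$ and $\nabla h_n$ is
monotone, \eqref{e:3} gives $D_n(z,v_n)\leq D_n(z,x_n)<\beta$. By
Lemma~\ref{l:1}\ref{l:iii}, there is $y_n\in C$ with
$\|y_n-v_n\|\leq 2^{-n}$ and $D_n(z,y_n)<\beta$. Another use of
\eqref{e:3}, together with $D_n\geq\alpha D_f$, yields
\begin{equation}
\beta>D_n(z,y_n)\geq\alpha D_f(z,z_t)
+\pair{z_t-z}{\nabla h_n(y_n)-\nabla h_n(z_t)}.
\end{equation}
As $y_{k_n}\weakly z_t\in C$, the pairing tends to $0$ along
$(k_n)_{n\in\NN}$, exactly as in \eqref{e:y}. Hence
$D_f(z,z_t)\leq\beta/\alpha$ for every $t\in\left]0,1\right[$.
By continuity of $f$ at $z$, there is $\rho>0$ such that
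$f(z+w)\leq f(z)+1$ whenever $\|w\|\leq\rho$. For such $w$, the
inequality $D_f(z+w,z_t)\geq 0$ gives
\begin{equation}
\pair{w}{\nabla f(z_t)}\leq f(z+w)-f(z)+D_f(z,z_t)\leq 1+\beta/\alpha.
\end{equation}
Thus $\|\nabla f(z_t)\|\leq(1+\beta/\alpha)/\rho$ for all $t$, while
$z_t\to x$ in norm as $t\uparrow 1$. By Lemma~\ref{l:1}\ref{l:iv}, $x$
is not a boundary point of $\dom f$, and so $x\in U$.
\end{proof}

The focusing hypothesis, by contrast, cannot be deleted.

\begin{example}
Take $\XX=\RR$, $A=0$, $B=\operatorname{Id}$, $f_n=f=|\cdot|^2/2$,
$\alpha=\delta_2=1$, $\delta_1=\eta_n=0$, $\kappa=1/2$, and
$\gamma_n=2$. Then $\SOL=\{0\}$, condition \eqref{e:cond} is the valid
inequality $(y-x)y\leq(y-x)^2/4+y^2$, and the requirements of
Algorithm~\ref{a:1} are met. The orbit $x_n=(-1)^n$ satisfies
\ref{t:a}, \ref{t:b}, and \ref{t:d} in Theorem~\ref{t:1}, but it does
not converge.
\end{example}

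\begin{thebibliography}{99}
\small

\bibitem{Arak25}
A. Arakcheev and H. H. Bauschke,
On Opial's lemma, arXiv:2503.22004.

\bibitem{Baus01}
H. H. Bauschke, J. M. Borwein, and P. L. Combettes,
Essential smoothness, essential strict convexity, and Legendre
functions in Banach spaces,
\emph{Commun. Contemp. Math.}, vol. 3, pp. 615--647, 2001.

\bibitem{Baus03}
H. H. Bauschke, J. M. Borwein, and P. L. Combettes,
Bregman monotone optimization algorithms,
\emph{SIAM J. Control Optim.}, vol. 42, pp. 596--636, 2003.

\bibitem{Bui21}
M. N. B\`ui and P. L. Combettes,
Bregman forward-backward operator splitting,
\emph{Set-Valued Var. Anal.}, vol. 29, pp. 583--603, 2021.
Statements and equations are numbered as in arXiv:1908.03878.

\bibitem{Chen93}
G. Chen and M. Teboulle,
Convergence analysis of a proximal-like minimization algorithm using
Bregman functions,
\emph{SIAM J. Optim.}, vol. 3, pp. 538--543, 1993.

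\bibitem{Comb13}
P. L. Combettes and B. C. V\~u,
Variable metric quasi-Fej\'er monotonicity,
\emph{Nonlinear Anal.}, vol. 78, pp. 17--31, 2013; arXiv:1206.5705.

\bibitem{Comb14}
P. L. Combettes and B. C. V\~u,
Variable metric forward-backward splitting with applications to
monotone inclusions in duality,
\emph{Optimization}, vol. 63, pp. 1289--1318, 2014.

\bibitem{Nguy16}
Q. V. Nguyen,
Variable quasi-Bregman monotone sequences, arXiv:1505.04460.

\bibitem{Nguy17}
Q. V. Nguyen,
Forward-backward splitting with Bregman distances,
\emph{Vietnam J. Math.}, vol. 45, pp. 519--539, 2017.

\bibitem{Opia67}
Z. Opial,
Weak convergence of the sequence of successive approximations for
nonexpansive mappings,
\emph{Bull. Amer. Math. Soc.}, vol. 73, pp. 591--597, 1967.

\bibitem{Phel93}
R. R. Phelps,
\emph{Convex Functions, Monotone Operators and Differentiability},
2nd ed. Springer, Berlin, 1993.

\bibitem{Rena97}
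A. Renaud and G. Cohen,
An extension of the auxiliary problem principle to nonsymmetric
auxiliary operators,
\emph{ESAIM Control Optim. Calc. Var.}, vol. 2, pp. 281--306, 1997.

\bibitem{Robb71}
H. Robbins and D. Siegmund,
A convergence theorem for non negative almost supermartingales and
some applications, in \emph{Optimizing Methods in Statistics},
pp. 233--257. Academic Press, New York, 1971.

\bibitem{Rock70}
R. T. Rockafellar,
On the maximality of sums of nonlinear monotone operators,
\emph{Trans. Amer. Math. Soc.}, vol. 149, pp. 75--88, 1970.

\bibitem{Zali02}
C. Z\u{a}linescu,
\emph{Convex Analysis in General Vector Spaces}.
World Scientific, River Edge, NJ, 2002.

\end{thebibliography}

\end{document}
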